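# Calibrated RKHS embeddings: dimension-free control in polynomial time for MDPs with bounded transition densities and realisable values

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for kernel embeddings of Markov decision processes (MDPs) usually assume that the conditional expectation of every function in one reproducing kernel Hilbert space (RKHS) lies in a second RKHS. We show that, when transition densities are bounded, this is needed for only one function. Suppose there are $A$ actions, the transition densities are at most $C$ with respect to an unknown probability measure, and the optimal value function and its one-step expectation have norm at most $B$ for two kernels bounded by one. We give an algorithm which explores from the initial distribution and returns a policy with expected loss at most $\epsilon$. Its running time and number of episodes are polynomial in $A,B,C,1/\epsilon$ and the effective horizon. The bounds involve no dimension, eigenvalue decay or information gain, and they tolerate mean square approximation error. The algorithm can also compete with any policy whose own value functions satisfy the norm bound. From $m$ independent transitions with uniformly drawn actions, whose state distribution dominates the initial and transition laws, the same method builds one finite Markov model that serves every realisable reward with loss $O(m^{-1/4})$. This exponent is optimal among dimension-free bounds. The method replaces ridge regression by a forecast of the embedding that is calibrated against its own errors.

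## 1. Introduction

### 1.1. Preliminaries

Let $\mathcal X$ be a standard Borel state space and $\mathcal A$ a set of $A$ actions, and write $z=(x,a)$. The transition kernel $P$ is unknown, and $Pf(z):=\int f(x')P(dx'|z)$. The discount is $\gamma\in(0,1)$. The reward $r:\mathcal X\times\mathcal A\to[0,1-\gamma]$ is known, and is scaled so that values lie in $[0,1]$. Unknown rewards are treated in Sec. 3.2.

For a stationary policy $\pi$ we write $V^\pi$ and $Q^\pi=r+\gamma PV^\pi$ for its value functions. The optimal ones are $V^*$ and $Q^*$. The expected discounted return of any policy from the initial law $d_0$ is $J(\pi)$, and its maximum is $J^*$. We use the following standard consequence of the performance difference identity (Kakade & Langford, 2002).

**Lemma 1.1.** *If $\widehat\pi$ is greedy for a bounded function $\widehat Q$, then*
$$J^*-J(\widehat\pi)\le 2\sum_{h\ge0}\gamma^h\,\mathbb E_{\widehat\pi}\max_a|\widehat Q-Q^*|(x_h,a).$$

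We are given measurable kernels $L$ on $\mathcal X$ and $K$ on $\mathcal X\times\mathcal A$, with $L(x,x)\le1$, $K(z,z)\le1$ and separable RKHSs $\mathcal H_L,\mathcal H_K$. The *embedding* of $P(\cdot|z)$ is $\mu_z:=\int L(x',\cdot)P(dx'|z)$. It satisfies $\|\mu_z\|_L\le1$ and $\langle f,\mu_z\rangle=Pf(z)$ for $f\in\mathcal H_L$.

Put $\mathcal H:=\mathcal H_L\oplus\mathcal H_K$. We call a function $V$ *$B$-realisable* if $(V,PV)$ belongs to $\mathcal H$ and has norm at most $B$. Apart from exact or approximate realisability of one value function, our only condition on the dynamics is the following.

**Assumption D.** *There are a probability measure $\nu$ and a number $C\ge1$ such that $P(\cdot|z)\le C\nu$ for all $z$.*

The learner does not know $\nu$. This condition is also called pushforward coverability.

### 1.2. Overview of the approach

Grünewälder et al. (2012) proposed estimating $\mu_z$ by ridge regression and running dynamic programming on the estimate. Their aim was a method that is computationally efficient, works on any domain with a kernel, and avoids the curse of dimensionality. Their error bound asks $\mathcal H_L$ to approximate only $V^*$. To prove that the embedding can be learnt, however, they assume
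$$Pf\in\mathcal H_K\quad\text{for every }f\in\mathcal H_L. \tag{1}$$
Their consistency result also takes $\mathcal X$ finite and the data independent. Condition (1) requires every feature of the next state to be predictable by $K$, whether or not it matters for the task. It becomes harder to satisfy as $\mathcal H_L$ grows.

We replace (1) by the same requirement for $f=V^*$ alone. The difficulty is that we do not know which direction in $\mathcal H_L$ this is. Value iteration passes through other directions, and the bias of ridge regression in those directions can be amplified at every step.

Our estimator makes its residual nearly uncorrelated with the input features and also with the forecast itself. This forces it to be accurate in every direction $f$ for which $Pf$ is close to a low-norm element of $\mathcal H_K$. It leaves freedom in the remaining directions, which we use in two ways. With a fixed sample, we make the forecast a probability vector with bounded weights, so that dynamic programming is stable. With exploration, we use it to prevent predicted values from exceeding, on average, the returns that are actually obtained.

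### 1.3. Advantages of the approach

The main result is Thm. 3.2 with Corollary 3.3. Under Assumption D and $B$-realisability of $V^*$, expected loss $\epsilon$ is reached in polynomial time from
$$\widetilde O\big(A^2B^6C^3H^9\epsilon^{-6}\big)$$
episodes of length $H=\widetilde O(1/(1-\gamma))$. The algorithm only needs to restart from $d_0$. It uses no simulator, optimisation oracle, action gap or Bellman completeness.

Second, the guarantee is robust. Approximation error is measured in mean square and is not multiplied by a dimension. If $V^*$ is far from realisable, the algorithm still competes with every policy whose value is $B$-realisable, with $\epsilon^{-8}$ in place of $\epsilon^{-6}$.

Third, suppose that states are sampled independently from $\nu$, actions are uniform, and $d_0\le C\nu$. Then one finite model, built without reference to rewards, serves all realisable tasks at once (Thm. 3.1). Its rate $m^{-1/4}$ cannot be improved uniformly over kernels (Prop. 4.2).

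Assumption D is a real restriction. It excludes deterministic motion over a continuum, and $C$ can be exponential in the number of persistent state coordinates. By "dimension-free" we mean that the state space and kernels enter only through $B$, $C$ and the cost of a kernel evaluation.

### 1.4. Relation to existing methods

Stable versions of the embedding model were studied by Lever et al. (2016) and Pires & Szepesvári (2016). Planning on random support points under bounded densities goes back to Rust (1997), where the densities are known. Kernel methods for exploration assume completeness, closure or smooth transition densities, and their bounds depend on information gain or on dimension (Yang et al., 2020; Chowdhury & Oliveira, 2023; Hu & Simchi-Levi, 2026).

When $Q^*$ and $V^*$ are both linear, a number of episodes polynomial in the dimension suffices (Du et al., 2021). Without a further condition, no polynomial-time algorithm exists unless NP = RP (Kane et al., 2022). Recent efficient algorithms use linear Bellman completeness (arXiv:2612.08768) or realisability of the values of all policies (Zheng, 2026).

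The closest results use coverage conditions. Xie & Jiang (2021) showed that realisability of $Q^*$ suffices under essentially the sampling assumptions of Thm. 3.1. Their algorithm compares all pairs of candidate functions, so it is not efficient for an RKHS ball. Ordinary concentrability would not suffice (Foster et al., 2022). For exploration, Xie et al. (2023) combine coverability with completeness, without an efficient implementation. Mhammedi et al. (2024) work under Assumption D without completeness, but reset the system to previously visited states. Efficient exploration with logarithmic dependence on dimension is known for sparse linear MDPs (Golowich et al., 2024).

Several of our ingredients are borrowed. Choosing a forecast against which an online learner cannot profit is defensive forecasting (Vovk et al., 2005; Foster & Hart, 2021). That calibration together with multiaccuracy controls prediction loss is known from work on omniprediction (Gopalan et al., 2023). Fitting a model only through value functions is the aim of Farahmand et al. (2017) and Grimm et al. (2020). The penalty in (6) is a form of optimised certainty equivalent (Ben-Tal & Teboulle, 2007), and Lemma C.2 uses the coverability potential of Xie et al. (2023). What is new here is the convex forecast (3), its coupling to dynamic programming, and the resulting guarantees.

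## 2. Calibrated embeddings of transition probability kernels

A *forecast* of $\mu_z$ is a vector $c$ in the unit ball of $\mathcal H_L$. Define
$$u(c,z):=(c,-K(z,\cdot))\in\mathcal H .$$
For $w=(f,g)$, the number $\langle w,u(c,z)\rangle=\langle f,c\rangle-g(z)$ is the disagreement between two predictions of $f(x')$.

The estimator maintains an operator in the convex set
$$\mathcal S:=\{S:\mathcal H\to\mathcal H\ \mid\ S\succeq0,\ \|S\|_{\rm HS}\le1\}.$$
We write $\Pi_{\mathcal S}$ for the Hilbert–Schmidt projection onto $\mathcal S$, and $\operatorname{sym}(G)=(G+G^*)/2$.

> **Algorithm 1: Calibrate the embedding**
>
> Set $S_1=0$. In round $t=1,\dots,T$, take an input $z_t$, its forecast $c_t$, the successor $x'_t$, and an indicator $I_t\in\{0,1\}$ of whether the transition is to be used. With $u_t=u(c_t,z_t)$, set
> $$G_t=I_t\operatorname{sym}\big(u_t\otimes(c_t-L(x'_t,\cdot),0)\big),\qquad S_{t+1}=\Pi_{\mathcal S}\big(S_t+G_t/\sqrt{8T}\big).$$

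The data may be adaptive. We assume that $(I_t,z_t,c_t,x'_t)$ is adapted to a filtration $(\mathcal F_t)$, and that $x'_t$ has law $P(\cdot|z_t)$ given $\mathcal F_{t-1},I_t,z_t,c_t$. Let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$. Both lemmas of this section are proved in Appendix A.

**Lemma 2.1.** *There is a random variable $\Xi\ge0$ with*
$$\mathbb E\,\Xi\le6\sqrt T+\sum_t\mathbb E\big[I_t\langle S_tu_t,(c_t-\mu_{z_t},0)\rangle\big]$$
*such that almost surely, for all $w=(f,g)\in\mathcal H$ and all bounded measurable $V$,*
$$\sum_t\mathbb E_t\big[I_t(\langle f,c_t\rangle-PV(z_t))^2\big]\le\sum_t\mathbb E_t\big[\beta(z_t)^2\big]+2\|w\|^2\,\Xi, \tag{2}$$
*where $\beta^2:=(PV-g)^2+(PV-Pf)^2$.*

It remains to choose forecasts that keep $\Xi$ small. Given a nonempty closed convex subset $\mathcal C$ of the unit ball and a continuous convex function $\Omega$, we take
$$c(z)\in\operatorname*{argmin}_{c\in\mathcal C}\ \tfrac12\langle u(c,z),Su(c,z)\rangle+\Omega(c). \tag{3}$$
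This is a convex problem. Ties are broken by a fixed measurable rule.

**Lemma 2.2.** *If $S\in\mathcal S$ and $c$ solves (3), then for every $c'\in\mathcal C$,*
$$\langle Su(c,z),(c-\mu_z,0)\rangle\le\Omega(c')-\Omega(c)+\sqrt2\,\|c'-\mu_z\|_L .$$

For example, suppose that $\Omega=0$ and $\mathcal C$ contains the true embeddings. Then $\mathbb E\,\Xi\le6\sqrt T$. Taking $V=f$ in (2) shows that a single forecast, constrained to $\mathcal C$, competes with kernel regression for every $f$ at once.

## 3. Application to MDPs

### 3.1. Planning from a sample

Suppose we have $m=2n$ independent transitions $(x_t,a_t,x'_t)$, with $x_t\sim\nu$ and $a_t$ uniform and independent of $x_t$. Write $\|\cdot\|_2$ for the $L^2$ norm under this law of $(x_t,a_t)$. The first $n$ states serve as support points, with weights in
$$\Lambda:=\Big\{p\in\mathbb R^n:\ 0\le p_j\le C/n,\ \textstyle\sum_jp_j=1\Big\}.$$

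> **Algorithm 2: Build a finite model and plan**
>
> 1. Run Algorithm 1 on the $m$ transitions with $I_t=1$. Use (3) with $\Omega=0$ and $\mathcal C=\{\sum_jp_jL(x_j,\cdot):p\in\Lambda\}$. Let $p^t(z)\in\Lambda$ be the weights chosen at $z$ by $S_t$.
> 2. Form an MDP on $\{1,\dots,n\}$ in which action $a$ at state $j$ has transition vector $p^j(x_j,a)$. Put $\bar p(z)=\frac1n\sum_{t>n}p^t(z)$.
> 3. Given $r$ and $\gamma$, find the optimal value $\widehat V$ of this MDP with rewards $r(x_j,a)$. Return the policy $\widehat\pi$ that is greedy for $\widehat Q(z)=r(z)+\gamma\sum_j\bar p_j(z)\widehat V(j)$.

**Theorem 3.1.** *Let Assumption D hold for the sampling law $\nu$, and let $d_0\le C\nu$. For every task $(r,\gamma)$ and every $w=(f,g)\in\mathcal H$,*
$$\mathbb E[J^*-J(\widehat\pi)]\le\frac{2\sqrt{AC}}{(1-\gamma)^2}\Big(3\sqrt C\,\|V^*-f\|_2+2\|PV^*-g\|_2+9\|w\|\,(C/m)^{1/4}\Big). \tag{4}$$
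*Moreover, with the supremum taken over all tasks for which $V^*$ is $B$-realisable,*
$$\mathbb E\sup_{(r,\gamma)}\,(1-\gamma)^2\big(J^*-J(\widehat\pi)\big)\le18B\sqrt{AC}\,(C/m)^{1/4}. \tag{5}$$

The proof is in Appendix B.

**Consistency:** If $\mathcal H_L$ and $\mathcal H_K$ are dense in the respective $L^2$ spaces, (4) shows that the expected loss tends to zero for every measurable reward. Thus, under the sampling assumptions of the theorem, consistency needs neither a finite state space nor condition (1).

### 3.2. Exploration

Now no sample is supplied. The learner runs episodes of length $H$ from $d_0$, which may be any distribution.

A forecast is reliable only in some unknown directions of $\mathcal H_L$, so we need a way to apply it to an arbitrary value estimate. Given $\widehat V_{h+1}:\mathcal X\to[0,1]$ and *landmark* states $\xi_{h+1,1},\dots,\xi_{h+1,N}$, define
$$v_h(c):=\sup_{\|f\|_L\le B,\ b\ge0}\Big\{\langle f,c\rangle-b-\frac1{\eta N}\sum_{j=1}^N\big(f(\xi_{h+1,j})-b-\widehat V_{h+1}(\xi_{h+1,j})\big)_+^2\Big\}. \tag{6}$$
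This is the largest forecast mean of a function $f-b$, penalised for exceeding $\widehat V_{h+1}$ at the landmarks. The function $v_h$ is convex and $B$-Lipschitz. On the unit ball it takes values in $[0,B]$.

> **Algorithm 3: Explore with calibrated embeddings**
>
> **Input:** integers $H,T\ge1$ and $N\ge3$, and numbers $B\ge1$, $\eta>0$, $\lambda\in(0,\frac12]$.
>
> Put $\theta=\gamma\lambda\eta/(6AHB^2)$. Start one copy of Algorithm 1 for each $h=0,\dots,H-1$, with operators $S_{t,h}$. Let $\sigma_0$ be the uniformly random policy.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\bar\sigma_t$ choose one of $\sigma_0,\dots,\sigma_{t-1}$ uniformly and follow it for a whole episode. Let $\rho_{t,h}$ be its law of $x_h$. For each $h=1,\dots,H$, draw $N$ landmarks from $\rho_{t,h}$, each from a new episode.
> 2. Set $\widehat V_H=1$. For $h=H-1,\dots,0$, let $c_h(z)$ solve (3) over the unit ball with $S=S_{t,h}$ and $\Omega=\theta v_h$. Put
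> $$\widehat Q_h(z)=r(z)+\gamma v_h(c_h(z)),\qquad \widehat V_h(x)=\min\{1,\max_a\widehat Q_h(x,a)\}.$$
> Let $\pi_t$ be greedy for $\widehat Q_h$ at each time $h<H$, and arbitrary afterwards.
> 3. Define $\sigma_t$ as follows. With probability $1-\lambda$, set $k=0$ and follow $\pi_t$. Otherwise draw $k$ uniformly from $\{0,\dots,H-1\}$, follow $\bar\sigma_t$ before time $k$, act uniformly at time $k$, and then follow $\pi_t$.
> 4. Run one episode of $\sigma_t$. Update copy $h$ with input $z_h$, forecast $c_h(z_h)$, successor $x_{h+1}$ and indicator $I_h=\mathbf 1\{h\ge k\}$.
>
> **Return** $\widehat\pi=\pi_t$ for a uniformly random $t$.

Approximation error is measured by
$$\|\phi\|_*^2:=\sup_{\sigma,h}\ \mathbb E_\sigma\,\phi(x_h,a_h)^2,$$
where $\sigma$ ranges over all policies, including randomised and history-dependent ones. This norm is at most $\|\phi\|_\infty$.

**Theorem 3.2.** *Let Assumption D hold. Let $\pi$ be any stationary policy, let $(f,g)\in\mathcal H$ have norm at most $B$, and put*
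$$\zeta^2:=\|V^\pi-f\|_*^2+\|PV^\pi-g\|_*^2,\qquad \ell:=\log(T+2).$$
*Then, for an absolute constant $c_1\ge1$,*
$$\begin{aligned}J(\pi)-\mathbb EJ(\widehat\pi)\le{}&2\lambda\|V^*-V^\pi\|_\infty+2\gamma^H\\&+c_1\Big[\underbrace{\eta HC\ell}_{(i)}+\underbrace{\frac{AH^2}{\lambda\eta}\Big(\zeta^2+\frac{B^2}{\sqrt T}\Big)}_{(ii)}+\underbrace{\frac{HB^2}{\eta}\Big(\frac{C\ell}T+\frac{\log^3N}N\Big)}_{(iii)}\Big].\end{aligned} \tag{7}$$

*Proof.* (Outline; the full proof is in Appendix C.) Substituting $f$ into (6) shows that $\widehat Q_h$ is at least $Q^\pi$, up to forecast errors. The offset $b$ makes these errors add over time steps, so they do not compound. Next, $v_h(\mu_z)$ exceeds $P\widehat V_{h+1}(z)$ by an amount that is small on average under Assumption D. Finally, Lemmas 2.1 and 2.2 bound the sum of the squared forecast errors and the differences $v_h(c_h(z))-v_h(\mu_z)$, suitably weighted. The value terms telescope along the episode, and our choice of $\theta$ cancels the forecast errors. □

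Term (i) is the cost of discovering new regions. Term (ii) contains the approximation and calibration errors. Term (iii) accounts for early rounds and for using finitely many landmarks. The comparator $\pi$ and the pair $(f,g)$ are not inputs to the algorithm.

**Corollary 3.3.** *Let Assumption D hold, let $\epsilon\in(0,1)$ and $B\ge1$, and put $H=\lceil\log(16/\epsilon)/(1-\gamma)\rceil$. The other parameters can be chosen from $A,B,C,H,\epsilon$ to give either of the following guarantees, with $\zeta$ as in Thm. 3.2.*

*(a) From $\widetilde O(A^2B^6C^3H^9\epsilon^{-6})$ episodes, with $\zeta$ defined by an optimal policy,*
$$J^*-\mathbb EJ(\widehat\pi)\le\epsilon+\widetilde O(ACH^3)\,\zeta^2/\epsilon .$$

*(b) From $\widetilde O(A^2B^6C^3H^9\epsilon^{-8})$ episodes, for every stationary $\pi$,*
$$J(\pi)-\mathbb EJ(\widehat\pi)\le\epsilon+\widetilde O(ACH^3)\,\zeta^2/\epsilon^2 .$$

*In both cases the number of arithmetic operations and of kernel and reward evaluations is polynomial in $A,B,C,H,1/\epsilon$. The notation $\widetilde O$ hides only powers of logarithms of these quantities.*

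*Proof.* Take $\lambda=1/2$ in (a) and $\lambda=\epsilon/16$ in (b). Put $\eta=\epsilon/(8c_1HC\ell)$, and take the least $T$ and $N\ge3$ with
$$\frac{\sqrt T}{\ell}\ge\frac{64c_1^2ACH^3B^2}{\lambda\epsilon^2},\qquad\frac N{\log^3N}\ge\frac{64c_1^2CH^2B^2\ell}{\epsilon^2}.$$
Each of the six terms of (7) that do not involve $\zeta$ is then at most $\epsilon/8$. The algorithm uses $T(NH+1)$ episodes. The running time is established next. □

**Complexity analysis:** Let $\mathcal U\subset\mathcal H_L$ be the span of $L(x,\cdot)$ over the states observed so far, including landmarks. Define $\mathcal U'\subset\mathcal H_K$ in the same way. We claim that all operators can be kept supported on $\mathcal U\oplus\mathcal U'$.

If this holds for $S$, projecting $c$ onto $\mathcal U$ leaves the quadratic term of (3) unchanged. It also does not increase $v_h$, because projecting $f$ onto $\mathcal U$ preserves its landmark values and does not increase its norm. So (3) has a solution in $\mathcal U$, and the update $G_t$ has the required support. The map $\Pi_{\mathcal S}$ discards negative eigenvalues and rescales if necessary, so it preserves the support.

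Thus (3) and (6) are convex programmes of polynomial size, specified by Gram matrices. In (6) we may restrict $b$ to $[0,B]$. The function $\widehat V_{h+1}$ is needed only at $N$ landmarks, where its values are stored. Choosing an action requires $A$ solutions of (3). Sampling $\sigma_t$ follows a chain of at most $t$ earlier policies. Algorithm 2 is polynomial for the same reasons.

The proofs use exact solutions, but inverse polynomial accuracy $\tau\le1$ is enough. An objective error $\tau$ in (3) adds $3\sqrt\tau$ to Lemma 2.2 (Appendix A). Rounding $v_h$ upwards by at most $\tau$ adds $2H\tau$ to (7). Replacing each projection by a point of $\mathcal S$ within $\tau$ of it adds $O(T^{3/2}\tau)$ to $\Xi$.

**Unknown rewards:** Suppose that only a random reward $R\in[0,1-\gamma]$ is observed. Append to the next state a bit $s$ with conditional mean $R/(1-\gamma)$, start from $s=0$, and use the known reward $(1-\gamma)s$. Assumption D holds with $2C$, and returns are multiplied by $\gamma$. The value of $\pi$ becomes $(1-\gamma)s+\gamma V^\pi(x)$, and its one-step expectation is $Q^\pi$. With the state kernel $(ss'+L(x,x'))/2$, Corollary 3.3 at accuracy $\gamma\epsilon$ therefore covers the usual assumption that $V^*\in\mathcal H_L$ and $Q^*\in\mathcal H_K$ have bounded norms.

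## 4. Examples

### 4.1. Image observations

Suppose each $P(\cdot|z)$ is a mixture of $M$ unknown laws $q_1,\dots,q_M$, such as the laws of the image seen from $M$ locations. Assumption D holds with $C=M$ and $\nu=\frac1M\sum_iq_i$. The mixture weights may be arbitrary measurable functions of the current image and action. Corollary 3.3 asks the kernels to represent $V^*$ and $PV^*$. They need not represent the weights or decode the location.

### 4.2. Sparse values

The argument also applies to features $\psi(x),\phi(z)\in[-1,1]^d$, $d\ge2$, with coefficients bounded in $\ell_1$.

**Corollary 4.1.** *Corollary 3.3 remains true when $f$ and $g$ are linear in $\psi$ and $\phi$ with total coefficient $\ell_1$ norm at most $B$. The number of episodes is multiplied by $O(\log^2d)$, factors in $\log\log d$ are absorbed in $\widetilde O$, and the running time is also polynomial in $d$.*

*Proof.* Take forecasts in $[-1,1]^d$, use the $\ell_1$ ball in (6), and let $\mathcal S=\{S\succeq0:\sum_{ij}|S_{ij}|\le1\}$. This set contains $w\otimes w/\|w\|_1^2$.

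The entries of $G_t$ are bounded by 2. Online mirror descent with the squared entrywise $p$-norm, $p=1+1/\log(4d^2)$, has regret $O(\sqrt{T\log d})$ on $\mathcal S$ (Shalev-Shwartz, 2012). By Azuma's inequality, the largest absolute entry of $\sum_t(G_t-\mathbb E_tG_t)$ has mean of the same order. So Lemma 2.1 holds with $O(\sqrt{T\log d})$ in place of $6\sqrt T$.

Appendix C uses Lemma 2.2 only with $c'=\mu_z$, where no norm appears. The Rademacher complexity in Lemma C.2 becomes $O(B\sqrt{(\log d)/N})$. It therefore suffices to multiply the required $T$ and $N$ by $O(\log d)$. □

### 4.3. A lower bound

**Proposition 4.2.** *For every $m\ge1$ there are kernels and a family of MDPs with $A=C=2$, $\gamma=\frac12$, $d_0=\nu$ and $2$-realisable $V^*$, such that any learner observing $m$ transitions has expected loss at least $m^{-1/4}/56$ on some member. This holds both for the sampling scheme of Sec. 3.1 and for exploration.*

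*Proof.* We use Assouad's argument. Put $d=\lceil2\sqrt m\rceil$ and $\Delta=1/(4\sqrt d)$. States are pairs $(i,s)\in\{1,\dots,d\}\times\{0,1\}$, the law $\nu$ is uniform, actions are $\pm1$, and $r=s/2$. For $\omega\in\{\pm1\}^d$, the next index is uniform, and the next bit is independently 1 with probability $\frac12+a\omega_i\Delta$. Then
$$V^*=\tfrac s2+\tfrac14+\tfrac\Delta2,\qquad PV^*=\tfrac12+\tfrac\Delta2+\tfrac12a\omega_i\Delta .$$
These have norm below one for $L=(1+ss')/2$ and $K=(1+aa'\mathbf 1\{i=i'\})/2$ respectively.

Flipping $\omega_i$ changes the law of a transition from index $i$ by relative entropy at most $4\Delta^2/(\frac14-\Delta^2)\le4/(3d)$. Averaged over $i$, the relative entropy between the two laws of the data is at most $4m/(3d^2)\le\frac13$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $\frac12$.

For uniform $\omega$, the first action of the returned policy is therefore wrong with probability at least $\frac14$. A wrong action costs $\Delta/2$. Finally, $\Delta/8\ge m^{-1/4}/56$ because $d\le3\sqrt m$. □

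## 5. Conclusions and Outlook

With finitely many actions and bounded transition densities, a kernel embedding need only be well specified for the optimal value function. Calibration then gives planning and exploration in polynomial time, with bounds that depend on RKHS norms and not on dimension.

The exponent of the sample size is optimal for batch data. For exploration, a gap remains between the upper bound $\epsilon^{-6}$ and the lower bound $\epsilon^{-4}$. It comes from drawing new landmarks in every round. We have not optimised the dependence on the other parameters, and the method has not been tested experimentally.

## Appendix

### A. Proofs for Section 2

**Proof of Lemma 2.1.** Since $\|u_t\|\le\sqrt2$ and $\|c_t-L(x'_t,\cdot)\|\le2$, we have $\|G_t\|_{\rm HS}^2\le8$. Put $\kappa=1/\sqrt{8T}$. For $S\in\mathcal S$, the usual online gradient argument (Zinkevich, 2003) gives
$$\|S_{t+1}-S\|_{\rm HS}^2\le\|S_t-S\|_{\rm HS}^2-2\kappa\langle S-S_t,G_t\rangle+8\kappa^2 .$$
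Summing over $t$,
$$\sum_t\langle S-S_t,G_t\rangle\le\frac1{2\kappa}+4\kappa T=\sqrt{8T}. \tag{8}$$
Define
$$\Xi:=\sqrt{8T}+\sum_t\langle S_t,G_t\rangle+\Big\|\sum_t(G_t-\mathbb E_tG_t)\Big\|_{\rm HS}.$$
Taking $S=0$ in (8) shows that $\Xi\ge0$. Martingale increments are orthogonal, so the last term has mean at most $\sqrt{8T}$. Averaging $\langle S_t,G_t\rangle$ over $x'_t$ replaces $L(x'_t,\cdot)$ by $\mu_{z_t}$. This proves the bound on $\mathbb E\,\Xi$.

Taking $S=w\otimes w/\|w\|^2$ in (8), for $w\neq0$, gives
$$\sum_t\langle w,(\mathbb E_tG_t)w\rangle\le\|w\|^2\,\Xi\quad\text{for all }w .$$
Put $\delta=\langle f,c_t\rangle-PV(z_t)$, $\beta_1=(PV-g)(z_t)$ and $\beta_2=(PV-Pf)(z_t)$. Then
$$\langle w,(\mathbb E_tG_t)w\rangle=\mathbb E_t[I_t(\delta+\beta_1)(\delta+\beta_2)].$$
Inequality (2) now follows from the identity
$$2(\delta+\beta_1)(\delta+\beta_2)=\delta^2-\beta_1^2-\beta_2^2+(\delta+\beta_1+\beta_2)^2. \qquad\square$$

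**Proof of Lemma 2.2.** Write $u=u(c,z)$ and compare $c$ with $c+s(c'-c)$ for $s\in(0,1]$. Convexity of $\Omega$ and $\|S\|\le1$ give
$$0\le s\big(\langle Su,(c'-c,0)\rangle+\Omega(c')-\Omega(c)\big)+2s^2 .$$
Divide by $s$ and let $s\to0$. Then use $\|Su\|\le\sqrt2$ to replace $c'$ by $\mu_z$ in the inner product. If $c$ is only $\tau$-optimal, the left side becomes $-\tau$, and the choice $s=\sqrt\tau$ loses $3\sqrt\tau$. □

### B. Proof of Theorem 3.1

*Step 1: the true embeddings are close to $\mathcal C$.* Fix $t$ and condition on $z_t$. Let $q\le C$ be the density of $P(\cdot|z_t)$ with respect to $\nu$. For $j\le n$, put $\alpha_j=q(x_j)/n$ if $j\ne t$, and $\alpha_j=0$ if $j=t$. The points $x_j$ with $j\neq t$ are independent with law $\nu$, and $\int q^2d\nu\le C$. Hence
$$\mathbb E\Big\|\sum_j\alpha_jL(x_j,\cdot)-\mu_{z_t}\Big\|^2\le\frac Cn,\qquad\mathbb E\Big(\sum_j\alpha_j-1\Big)^2\le\frac Cn .$$
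When one term is omitted, the bound is $1/n^2+(n-1)C/n^2\le C/n$.

There is $p\in\Lambda$ with $\|p-\alpha\|_1=|\sum_j\alpha_j-1|$. If the mass of $\alpha$ exceeds one, scale it down. Otherwise add mass, for which there is room because $C\ge1$. Thus $\mathbb E\operatorname{dist}(\mu_{z_t},\mathcal C)\le2\sqrt{C/n}$.

Let $\mathcal F_t$ be generated by $x_1,\dots,x_n$ and the first $t$ transitions. Lemmas 2.1 and 2.2 give
$$\mathbb E\,\Xi\le6\sqrt m+2\sqrt2\,m\sqrt{C/n}\le10\sqrt{Cm}.$$

*Step 2: accuracy at support points and at new states.* Put $\delta_t(z)=\sum_jp^t_j(z)f(x_j)-PV^*(z)$ and $\bar\delta=\frac1n\sum_{t>n}\delta_t$. Define nonnegative $e_0,e_1,e_2$ by
$$e_0^2=\frac1n\sum_{j\le n}(V^*-f)(x_j)^2,\qquad e_1^2=\frac1n\sum_{j\le n}\max_a\delta_j(x_j,a)^2,\qquad e_2^2=\int\max_a\bar\delta(x,a)^2\,\nu(dx).$$
The function $\delta_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the action $a_t$ is uniform, and for $t>n$ the state $x_t$ has law $\nu$. By Jensen's inequality and (2) with $V=V^*$,
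$$e_1^2+e_2^2\le\frac An\sum_t\mathbb E_t\,\delta_t(z_t)^2\le\frac An\Big(\sum_t\mathbb E_t\,\beta(z_t)^2+2\|w\|^2\Xi\Big). \tag{9}$$
Consequently
$$\mathbb E(e_1+e_2)\le\sqrt A\,\big(2\|\beta\|_2+9\|w\|(C/m)^{1/4}\big).$$
Also $\mathbb Ee_0\le\|V^*-f\|_2$, and Assumption D gives $\|\beta\|_2\le\|PV^*-g\|_2+\sqrt C\|V^*-f\|_2$.

*Step 3: planning.* For $p\in\Lambda$ and $y\in\mathbb R^n$ we have $\sum_jp_j|y_j|\le(\frac Cn\sum_jy_j^2)^{1/2}$. Let $M=\max_{p\in\Lambda}\sum_jp_j|\widehat V(j)-f(x_j)|$. Subtracting the two Bellman equations gives
$$|\widehat V(j)-V^*(x_j)|\le\gamma M+\max_a|\delta_j(x_j,a)| .$$
Hence $M\le\gamma M+\sqrt C(e_0+e_1)$.

For every $z$ we have $|\widehat Q-Q^*|(z)\le M+|\bar\delta(z)|$. Every state law under $\widehat\pi$ is at most $C\nu$, so Lemma 1.1 gives
$$J^*-J(\widehat\pi)\le\frac{2\sqrt C}{(1-\gamma)^2}(e_0+e_1+e_2).$$
Taking expectations proves (4).

For a $B$-realisable task take $w=(V^*,PV^*)$. Then $e_0=0$ and $\beta=0$, and (9) gives $e_1+e_2\le2B\sqrt{A\Xi/n}$. This bound does not depend on the task, which proves (5). □

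### C. Proof of Theorem 3.2

Write $V=V^\pi$, and suppress the round index $t$ where it is fixed. Put
$$\delta_h(z)=\langle f,c_h(z)\rangle-PV(z),\qquad\bar\delta_h(x)=\max_a|\delta_h(x,a)|,\qquad D_h=\mathbb E\int\bar\delta_h^2\,d\rho_{t,h},$$
with $\bar\delta_H=0$.

We use one independence property twice. Given the previous rounds, $c_h$ and $\widehat V_h$ depend only on the landmarks of times greater than $h$. They are therefore conditionally independent of the landmarks of time $h$.

**Lemma C.1 (optimism).** *In each round there are numbers $b_h\ge0$, determined by the previous rounds and the landmarks, such that for all $h<H$ and all $z$,*
$$\widehat Q_h(z)\ge Q^\pi(z)-b_h-|\delta_h(z)|,\qquad\gamma^hb_h\le b_0,\qquad\mathbb Eb_0\le\frac2\eta\Big(H\zeta^2+\sum_{h<H}\gamma^hD_h\Big).$$

*Proof.* Let $e_h=|V-f|+\bar\delta_h$. Set $b_H=0$ and
$$b_h=\gamma\Big(b_{h+1}+\frac1{\eta N}\sum_je_{h+1}(\xi_{h+1,j})^2\Big).$$
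We show by backward induction that $V-\widehat V_h\le b_h+\bar\delta_h$. This holds at $h=H$ because $V\le1$.

If it holds at $h+1$, then $(f-b_{h+1}-\widehat V_{h+1})_+\le e_{h+1}$. Substituting $(f,b_{h+1})$ into (6) gives $\gamma v_h(c)\ge\gamma\langle f,c\rangle-b_h$. Hence $\widehat Q_h\ge Q^\pi+\gamma\delta_h-b_h$, which implies the first claim. Since $V\le\max_aQ^\pi$ and $V\le1$, the induction continues.

The second claim follows from $b_h\ge\gamma b_{h+1}$. By the independence property,
$$\mathbb Eb_0=\frac1\eta\sum_{h=1}^H\gamma^h\,\mathbb E\int e_h^2\,d\rho_{t,h}.$$
The third claim follows from $e_h^2\le2(V-f)^2+2\bar\delta_h^2$. □

The next lemma uses the following consequence of Srebro et al. (2010, Thm. 1). Consider a loss with values in $[0,b]$ whose derivative in the prediction is $\kappa$-Lipschitz. Let a class of predictors have worst-case Rademacher complexity $\mathcal R_N$ on $N\ge3$ points. For an i.i.d. sample of size $N$, with probability at least $1-\delta$, every predictor in the class satisfies
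$$\text{risk}\le2\cdot\text{empirical risk}+c_0\Big(\kappa\,\mathcal R_N^2\log^3N+\frac{b\log(1/\delta)}N\Big), \tag{10}$$
where $c_0$ is an absolute constant.

**Lemma C.2 (cost of optimism).** *Fix $h<H$. In each round there is a function $U_t\ge0$ with $v_h(\mu_z)\le P\widehat V_{h+1}(z)+U_t(z)$ for all $z$. If $z_h$ is the pair visited in step 4 of round $t$, then for an absolute constant $c_2$,*
$$\frac1T\sum_t\mathbb E\,U_t(z_h)\le\bar U:=\eta C\ell+\frac{CB^2\ell}{\eta T}+\frac{c_2B^2\log^3N}{\eta N}.$$

*Proof.* Consider the functions $s=(f'-b-\widehat V_{h+1})_+$ with $\|f'\|_L\le B$ and $b\ge0$. They take values in $[0,B]$, and vanish when $b\ge B$. Let
$$Z_t:=\sup_s\Big\{\int s^2d\rho_{t,h+1}-\frac2N\sum_js(\xi_{h+1,j})^2\Big\}\ge0 .$$
Condition on the previous rounds and the later landmarks. By the independence property we may apply (10) to the loss $(y-\widehat V_{h+1}(x))_+^2$ and the predictors $f'-b$ with $b\in[0,B]$. Here $\kappa=2$, the loss is at most $B^2$, and $\mathcal R_N\le2B/\sqrt N$. Integrating the tail bound gives $\mathbb EZ_t\le2c_2B^2(\log^3N)/N$.

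Let $p_z\le C$ be the density of $P(\cdot|z)$ with respect to $\nu$. Let $q_i\le C$ be the density of $x_{h+1}$ under the policy $\sigma_i$, and put $W_t=C+\sum_{i=0}^{t-1}q_i$. Then $W_t/t$ is the density of $\rho_{t,h+1}+(C/t)\nu$. By the inequality of arithmetic and geometric means,
$$\langle f',\mu_z\rangle-b-P\widehat V_{h+1}(z)\le\int p_z\,s\,d\nu\le\frac\eta2\int\frac{t\,p_z^2}{W_t}d\nu+\frac1{2\eta}\Big(\int s^2d\rho_{t,h+1}+\frac{CB^2}t\Big).$$
Subtract the penalty in (6) and take the supremum. Since $t\,p_z^2\le TCp_z$, we may choose
$$U_t(z)=\frac{\eta CT}2\int\frac{p_z}{W_t}d\nu+\frac{Z_t+CB^2/t}{2\eta}.$$

Given the previous rounds and the landmarks, the mean of $p_{z_h}$ is $q_t$. We have $q_t\le W_t$, and $y\le2\log(1+y)$ on $[0,1]$. So, pointwise,
$$\sum_{t=1}^T\frac{q_t}{W_t}\le2\log\frac{W_{T+1}}{W_1}\le2\ell .$$
Together with $\sum_{t\le T}1/t\le2\ell$, this proves the lemma. □

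**Completion of the proof.** For the episode in step 4 define
$$\Delta_h=v_h(c_h(z_h))-P\widehat V_{h+1}(z_h),\qquad Y_t=\sum_{h<H}\gamma^{h+1}\,\mathbb E[I_h\Delta_h]+\frac3\eta\sum_{h<H}\gamma^hD_h .$$
We bound the average of $Y_t$ from above, and each $Y_t$ from below.

*Upper bound.* Apply Lemma 2.1 to copy $h$, with $\mathcal F_t$ generated by the first $t$ rounds. Use Lemma 2.2 with $c'=\mu_{z_h}$, which lies in the unit ball. Jensen's inequality gives $\mathbb E\,\beta(z_h)^2\le\zeta^2$. Since $\Xi\ge0$, we may replace $\|w\|$ by $B$ in (2). After rearranging,
$$\frac1T\sum_t\mathbb E\Big[I_h\Big(v_h(c_h(z_h))-v_h(\mu_{z_h})+\frac{\delta_h(z_h)^2}{2B^2\theta}\Big)\Big]\le\frac{\zeta^2+12B^2/\sqrt T}{2B^2\theta}. \tag{11}$$

With probability $\lambda/H$, the episode takes the second branch of step 3 with $k=h$. In that case $x_h\sim\rho_{t,h}$ and $a_h$ is uniform. Thus
$$\mathbb E[I_h\delta_h(z_h)^2]\ge\frac{\lambda D_h}{AH}.$$
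Recall that $2B^2\theta=\gamma\lambda\eta/(3AH)$. Multiply (11) by $\gamma^{h+1}$, sum over $h$, and apply Lemma C.2 to obtain
$$\frac1T\sum_tY_t\le\frac{3AH^2}{\lambda\eta}\Big(\zeta^2+\frac{12B^2}{\sqrt T}\Big)+H\bar U. \tag{12}$$

*Lower bound.* Let $\mathbb E'$ denote expectation given the previous rounds, the landmarks, the branch taken in step 3, and $k$. We have
$$\gamma\Delta_h=\widehat Q_h(z_h)-r(z_h)-\gamma P\widehat V_{h+1}(z_h).$$
Actions after time $k$ are greedy, so $\widehat V_h(x_h)\le\widehat Q_h(z_h)$ for $k<h<H$. Telescoping gives
$$\mathbb E'\sum_{h=k}^{H-1}\gamma^{h+1}\Delta_h\ge\mathbb E'\Big[\gamma^k\widehat Q_k(z_k)-\sum_{h=k}^{H-1}\gamma^hr(z_h)\Big]-\gamma^H. \tag{13}$$

In the first branch, $k=0$ and the first action is also greedy. By Lemma C.1 and nonnegativity of the rewards, the expectation on the right of (13) is at least
$$J(\pi)-J(\pi_t)-b_0-\mathbb E'\bar\delta_0(x_0).$$

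In the second branch, the expected return from $z_k$ is at most $Q^*(z_k)\le Q^\pi(z_k)+\|V^*-V\|_\infty$. By Lemma C.1, the same expectation is at least
$$-\|V^*-V\|_\infty-b_0-\gamma^k\,\mathbb E'\bar\delta_k(x_k).$$

In both branches $x_k\sim\rho_{t,k}$, where $\rho_{t,0}=d_0$. Since $y\le\eta/4+y^2/\eta$,
$$\mathbb E[\gamma^k\bar\delta_k(x_k)]\le\frac\eta4+\frac1\eta\sum_{h<H}\gamma^hD_h .$$
Average over the branches and insert the bound on $\mathbb Eb_0$. The terms in $D_h$ cancel, leaving
$$Y_t\ge(1-\lambda)\big(J(\pi)-\mathbb EJ(\pi_t)\big)-\lambda\|V^*-V\|_\infty-\gamma^H-\frac\eta4-\frac{2H\zeta^2}\eta .$$
Average over $t$, compare with (12), and use $1-\lambda\ge\frac12$. This proves (7). □
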